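# On the Existence of Convergent Iterative Methods for Pseudomonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study iterative methods which know a mapping only through its values, but may use unlimited memory and randomization. Let $K$ be a bounded, closed and convex set of dimension at least two in a separable reflexive Banach space. We prove that no such method converges, even weakly, for all variational inequalities on $K$ with bounded pseudomonotone mappings in the sense of Brezis. In particular, none converges to a fixed point of every continuous self-mapping of the square. Weak convergence is attainable when the solution set is totally disconnected in the weak topology. If $K$ is not compact, strong convergence is unattainable even for smooth problems with a unique solution. Finally, consider a class of demicontinuous mappings defined by a family of moduli which bound the failure of monotonicity. A convergent method for this class exists if and only if one modulus dominates the family, and the convergence can then be made strong.

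2020 *Mathematics Subject Classification.* 47H05, 47H10, 47J20, 47J25, 65K15.

*Key words and phrases.* Brouwer fixed point, iterative method, pseudomonotone mapping, semibounded variation, strong convergence, variational inequality.

## 1. Introduction

Let $K$ be a nonempty, closed and convex subset of a separable reflexive Banach space $X$, and let $A:K\to X^*$. We are concerned with the problem

$$
\text{find } \bar x\in K \text{ such that } \langle A\bar x,y-\bar x\rangle\ge 0\quad \forall y\in K, \tag{1.1}
$$

and write $VI(K,A)$ for its set of solutions. If $X$ is a Hilbert space and $A=I-\Phi$ with $\Phi:K\to K$, then the solutions are the fixed points of $\Phi$.

Brezis [7] proved that (1.1) is solvable when $K$ is bounded and $A$ is bounded and pseudomonotone. The Galerkin argument behind this theorem yields only a weakly convergent subsequence. Kassay, Reich and Sabach [16] set out to obtain strongly convergent sequences, for systems of such problems as well. Their result on pseudomonotone mappings [16, Theorem 3] assumes in addition that the anti-resolvents are Bregman strongly nonexpansive. Later algorithms also need extra structure, such as monotonicity [21], pseudomonotonicity in the different sense of Karamardian [11], or a solution of the dual (Minty) problem [9].

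Our purpose is to decide what can be achieved without such structure by *any* method which evaluates $A$ at adaptively chosen points. Randomized methods are required to converge almost surely. We obtain the following answers.

1. For bounded $K$, a method which converges weakly for all bounded pseudomonotone mappings exists if and only if $\dim K\le1$ (Corollary 1).
2. For bounded $K$, one method converges weakly for all bounded pseudomonotone mappings whose solution sets are totally disconnected in the weak topology. It converges strongly for those of them which are of type $(S_+)$ (Theorem 2).
3. If $K$ is bounded and not compact, then no method converges strongly for all uniquely solvable problems, even when $A$ is $C^\infty$ and completely continuous (Theorem 5). So the weak-to-strong convergence principle of [1] has no counterpart for pseudomonotone mappings.
4. If a modulus bounding the failure of monotonicity is known up to a constant, then one method converges strongly for all solvable systems of demicontinuous mappings (Theorem 1). When $\dim K\ge2$, a family of moduli can be handled if and only if a single modulus dominates it (Theorem 4).

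On an interval, both bisection and Mann's iteration [13] converge for every continuous self-mapping. In higher dimensions, Scarf's algorithm [20] gives sequences which cluster at fixed points, and Eaves' homotopy [12] arranges such points along a path. The earlier impossibility results for fixed points that we know are of two kinds. Some restrict the method, as Saari [19] does to smooth mechanisms with finite memory. Others concern reaching a prescribed accuracy in finitely many steps [4, 5, 14]. Neither kind rules out an unrestricted method which converges in the limit.

Several of our tools are borrowed. Changing a problem where an algorithm has not yet looked is the technique of resisting oracles [18], and it is used to force oscillation in the theory of the solvability complexity index [2]. The selection rule in Section 3 comes from [17], and its stabilization is the argument behind the basis theorems of computability theory [15]. Section 4 adapts Eaves' idea. The finite-dimensional cases of Theorems 1 and 2 should therefore be regarded as essentially known. To our knowledge, Theorems 3–5 are new.

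Section 2 contains the preliminaries. The two algorithms are given in Sections 3 and 4, and the impossibility theorems in Sections 5 and 6. The last section treats fixed point problems in Euclidean and Hilbert spaces.

## 2. Preliminaries

Throughout, $X$ is a real separable reflexive Banach space and $K\subset X$ is nonempty, closed and convex. We denote weak convergence by $\rightharpoonup$ and closed balls by $B(x,r)$.

**2.1. Facts about mappings.** Consider $A:K\to X^*$ and sequences in $K$ which satisfy

$$
x_n\rightharpoonup x,\qquad \limsup_{n\to\infty}\langle Ax_n,x_n-x\rangle\le0 . \tag{2.1}
$$

The mapping $A$ is called

- *pseudomonotone* if (2.1) implies $\langle Ax,x-y\rangle\le\liminf_n\langle Ax_n,x_n-y\rangle$ for all $y\in K$;
- *of type $(S_+)$* if (2.1) implies $x_n\to x$;
- *bounded* if it is bounded on bounded sets;
- *demicontinuous* if $x_n\to x$ implies $Ax_n\rightharpoonup Ax$;
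- *completely continuous* if $x_n\rightharpoonup x$ implies $Ax_n\to Ax$.

Completely continuous mappings are bounded and pseudomonotone.

A continuous norm $|\cdot|$ on $X$ is *admissible for $K$* if $x_n\rightharpoonup x$ in $K$ implies $|x_n-x|\to0$. On each bounded, closed and convex subset of $K$ it then induces the weak topology, which is compact. If $K$ is compact, then the norm of $X$ is admissible. If $\{\zeta_k\}$ is dense in the unit ball of $X^*$, then the inner product norm

$$
|x|_0:=\Big(\sum_{k\ge1}2^{-k}\langle\zeta_k,x\rangle^2\Big)^{1/2}
$$

is admissible for every $K$.

A *modulus* is a continuous, concave and nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. For $t\ge0$ and $\lambda,\delta>0$ it satisfies

$$
\omega(\lambda t)\le\max\{1,\lambda\}\,\omega(t),\qquad \omega(t)\ge\omega(\delta)\min\{1,t/\delta\}. \tag{2.2}
$$

We write $\omega=O(\omega_0)$ if $\omega/\omega_0$ is bounded near $0$, and hence on every interval $(0,T]$.

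Given a continuous norm $|\cdot|$, let $\mathcal D_\omega(K)$ be the class of demicontinuous mappings $A:K\to X^*$ with the following property: for each $r>0$ there is $L\ge0$ such that

$$
\langle Ax-Ay,x-y\rangle\ge-L\,|x-y|\,\omega(|x-y|) \tag{2.3}
$$

for all $x,y\in K\cap B(0,r)$. For admissible norms these are mappings with *semibounded variation* in the sense of Dubinskii [10], a standard subclass of the pseudomonotone mappings. Every demicontinuous monotone mapping belongs to $\mathcal D_\omega(K)$.

We shall use two classical results.

PROPOSITION 1 (cf. [8]). *Let $D$ be a nonempty, compact and convex subset of a finite-dimensional space, and let $G:[a,b]\times D\to D$ be continuous. Then $\{(t,x):G(t,x)=x\}$ has a connected subset which meets both $\{a\}\times D$ and $\{b\}\times D$.*

PROPOSITION 2 (cf. [3]). *A weakly null sequence which is bounded away from zero has a basic subsequence.*

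**2.2. Facts about methods.** A *deterministic method* on $K$ produces query points $q_n\in K$ and iterates $x_n\in X$ for $n\ge1$. Here $q_n$ is a function of $Aq_1,\dots,Aq_{n-1}$, and $x_n$ is a function of $Aq_1,\dots,Aq_n$. These functions are arbitrary, and may depend on $K$ and on the class of mappings under consideration. For a system, each query also names the mapping to be evaluated.

Allowing finitely many evaluations per step changes nothing, since iterates can be repeated. Algorithms (3.1) and (3.2) of [16], run without errors, are of this type. An exact resolvent step is not.

In a *randomized method* the functions also depend on a random seed, and are jointly measurable. The word "method" covers both kinds. A method *converges weakly (strongly) for $A$* if, almost surely, $\{x_n\}$ converges weakly (strongly) to a point of $VI(K,A)$.

**2.3. Facts about a concealed parameter.** Let $\theta=\sum_{n\ge1}\theta_n5^{-n}$, where the digits $\theta_n\in\{1,3\}$ are independent and uniformly distributed. Put $J_0:=[0,1]$ and

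$$
J_n:=\sum_{l\le n}\theta_l5^{-l}+[0,5^{-n}].
$$

Then $\bigcap_nJ_n=\{\theta\}$, and $J_n$ lies inside $J_{n-1}$ at distance at least $5^{-n}$ from its endpoints.

Fix a nondecreasing $C^\infty$ function $S$ which equals $-1$ on $(-\infty,-1]$, $0$ on $[0,1]$ and $1$ on $[2,\infty)$. For $n\ge1$, define

$$
S_n(v):=S\big(5^n(v-\min J_n)\big),\qquad \chi_n:=1-S_n^2,\qquad H:=\kappa\sum_{n\ge1}5^{-n^2}S_n ,
$$

where $\kappa>0$ is so small that $H'\le1$ for all $\theta$. The function $S_n$ equals $0$ on $J_n$, $-1$ to the left of $J_{n-1}$, and $1$ to the right of $J_{n-1}$. This gives the following properties.

- (P1) $H$ is $C^\infty$ with bounded derivatives, $0\le H'\le1$, and $H(v)$ has the sign of $v-\theta$.
- (P2) $\chi_n=1$ on $J_n$, $\chi_n=0$ off $J_{n-1}$, and $1\ge\chi_1\ge\chi_2\ge\dots\ge0$. Moreover, $|\chi_n(v)-\chi_n(v')|\le c_0\min\{1,5^n|v-v'|\}$, where $c_0$ depends only on $S$.
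- (P3) Off $J_n$, the function $H$ and all the functions $\chi_l$ are determined by $\theta_1,\dots,\theta_n$.

PROPOSITION 3. *Let $v\in X^*$. Let $A_\theta q$ be continuous in $(\theta,q)$ and depend on $\theta$ only through the numbers $H(v(q))$ and $\chi_l(v(q))$, $l\ge1$. Run a method on $A_\theta$, with $\theta$ independent of the seed. Then, for each $n$,*

$$
\lim_{M\to\infty}\mathbb P\big(v(q_j)\notin J_M\text{ for all }j\le n\big)=1 .
$$

PROOF. Fix the seed, and call a query $q$ critical if $v(q)=\theta$. By (P3), a given query has only countably many possible answers as long as it is not critical. By induction, the queries up to and including the first critical one belong to a countable set which does not depend on $\theta$. Hence critical queries occur for only countably many $\theta$, and so with probability zero. The assertion follows because $J_M$ decreases to $\{\theta\}$. $\square$

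Outside this countable set of parameters, the first $n$ steps of the run are locally constant in $\theta$, again by (P3). So all the events considered below are measurable for arbitrary deterministic methods too.

## 3. Solving Variational Inequalities for Mappings with Semibounded Variation

Let $K_1,\dots,K_N$ be closed and convex sets with $K:=\bigcap_iK_i\neq\emptyset$. Fix a norm $|\cdot|$ which is admissible for $K$ and a modulus $\omega$, and put $\Omega(t):=t\,\omega(t)$. Let $A_i\in\mathcal D_\omega(K_i)$ and $V:=\bigcap_iVI(K_i,A_i)$.

As in [16], we approximate $V$ from the outside. Since $V$ need not be convex, we use finite unions of convex sets. The constants in (2.3) are estimated along the way.

Choose dense sequences $\{y^i_j\}_j$ in $K_i$ and $\{d_m\}$ in $X$. For integers $r,n\ge1$, put

$$
K^r:=K\cap B(0,r),\qquad Y^i_n(r):=\{y^i_j: j\le n,\ \|y^i_j\|<r+1\}.
$$

Let $Z_n(r)$ be a finite $(1/n)$-net of $K^r$ with respect to $|\cdot|$. Step $n$ evaluates $A_iy^i_n$ for each $i$ and computes

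$$
\begin{cases}
L_n(r)=\text{the least integer }L\ge0\text{ such that each }A_i\text{ satisfies (2.3) on }Y^i_n(r),\\[2pt]
C_n(r)=\bigcup_{c\in Z_n(r)}\big\{z\in K^r: |z-c|\le\tfrac1n,\\
\qquad\qquad \langle A_iy,z-y\rangle\le L_n(r)\,\Omega(|c-y|+\tfrac1n)\ \ \forall i,\ \forall y\in Y^i_n(r)\big\},\\[2pt]
D_n^0=\text{the first nonempty set among }C_n(1),\dots,C_n(n),\\[2pt]
m_n^k=\min\{m: D_n^{k-1}\cap B(d_m,1/k)\ne\emptyset\},\quad k=1,\dots,n,\\[2pt]
D_n^k=D_n^{k-1}\cap B(d_{m_n^k},1/k),\quad k=1,\dots,n,\\[2pt]
x_n\in D_n^n .
\end{cases} \tag{3.1}
$$

If $C_n(1),\dots,C_n(n)$ are all empty, we put $x_n:=0$. Each step consists of finitely many convex feasibility problems. We make no claim about efficiency.

LEMMA 1. *For each $r$, the following statements hold:*

(i) *$V\cap K^r\subset C_n(r)$ for all large $n$;*

(ii) *if $n_k\to\infty$, $z_k\in C_{n_k}(r)$ and $z_k\rightharpoonup z$, then $z\in V\cap K^r$.*

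PROOF. The integers $L_n(r)$ are nondecreasing and bounded in $n$, so they eventually equal some $L$. The set $\bigcup_nY^i_n(r)$ is dense in $U_i:=\{y\in K_i:\|y\|<r+1\}$. By demicontinuity, $A_i$ satisfies (2.3) on $U_i$ with this $L$.

(i) If $z\in V\cap K^r$ and $y\in U_i$, then

$$
\langle A_iy,z-y\rangle\le\langle A_iz,z-y\rangle+L\,\Omega(|z-y|)\le L\,\Omega(|z-y|).
$$

It remains to pick $c\in Z_n(r)$ with $|z-c|\le1/n$.

(ii) Clearly $z\in K^r$ and $|z_k-z|\to0$. For $y\in\bigcup_nY^i_n(r)$ and large $k$ we have

$$
\langle A_iy,z_k-y\rangle\le L\,\Omega(|z_k-y|+2/n_k).
$$

Hence $\langle A_iy,z-y\rangle\le L\,\Omega(|z-y|)$, and demicontinuity extends this inequality to all $y\in U_i$. Given $w\in K_i$, take $y=z+t(w-z)$ with $t>0$ small, and divide by $t$. We get

$$
\langle A_i(z+t(w-z)),z-w\rangle\le L\,|w-z|\,\omega(t|w-z|).
$$

Letting $t\to0$, we see that $z\in VI(K_i,A_i)$. $\square$

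THEOREM 1. *Let $|\cdot|$ be admissible for $K=\bigcap_iK_i$, and let $\omega$ be a modulus. If $A_i\in\mathcal D_\omega(K_i)$ for $i=1,\dots,N$ and $V\ne\emptyset$, then every sequence generated by (3.1) converges strongly to a point of $V$.*

PROOF. Let $r$ be the least positive integer for which $D^0:=V\cap K^r$ is nonempty. By Lemma 1(ii) and weak compactness, the sets $C_n(r')$ with $r'<r$ are empty for large $n$. Thus, by Lemma 1(i), $D_n^0=C_n(r)\supset D^0$ for large $n$.

Define $m^k$ and $D^k$ from $D^0$ by the rule used in (3.1). We claim that, for each $k$, we have $m_n^k=m^k$ for all large $n$. Suppose this is true for the indices below $k$. Then eventually $D_n^{k-1}\supset D^{k-1}$, so that $m_n^k\le m^k$.

If $m_n^k$ took some value $m<m^k$ infinitely often, we could choose points in the corresponding sets $D_n^k$. Balls are weakly compact, so by Lemma 1(ii) a subsequence would converge weakly to a point of $D^{k-1}\cap B(d_m,1/k)$. This contradicts the definition of $m^k$ and proves the claim.

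Consequently, for each $k$ the points $x_n$ eventually lie in $B(d_{m^k},1/k)$. So $\{x_n\}$ is a Cauchy sequence, and its limit belongs to $V$ by Lemma 1(ii). $\square$

## 4. Solving Variational Inequalities with Totally Disconnected Solution Sets

In this section $K$ is bounded and no modulus is available. We interpolate the values of $A$, so we first show that pseudomonotonicity survives local averaging.

LEMMA 2. *Let $A:K\to X^*$ be bounded and pseudomonotone. Suppose that $z_k\rightharpoonup z$ in $K$, $\delta_k\to0$,*

$$
\xi_k\in\operatorname{conv}\{Aw: w\in K,\ \|w-z_k\|\le\delta_k\},
$$

*and $\limsup_k\langle\xi_k,z_k-y\rangle\le0$ for all $y\in K$. Then $z\in VI(K,A)$. If $A$ is also of type $(S_+)$, then $z_k\to z$.*

PROOF. Write $\xi_k=\mathbb E\,Aw_k$, where $w_k$ is a random point taking finitely many values in $K\cap B(z_k,\delta_k)$. The functions $h_y(w):=\langle Aw,w-y\rangle$ are bounded on $K$. Since $A$ is bounded and $\delta_k\to0$, we have

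$$
\limsup_{k\to\infty}\mathbb E\,h_y(w_k)\le0\quad\forall y\in K. \tag{4.1}
$$

Also, $|w_k-z|_0\to0$ uniformly.

Pseudomonotonicity, applied with $y=z$, shows that $h_z$ cannot have a negative limit along a sequence which converges weakly to $z$. So the negative part of $h_z(w_k)$ tends to zero uniformly. By (4.1), $h_z(w_k)\to0$ in probability.

Fix $y\in K$ and $\varepsilon>0$. By pseudomonotonicity, there is $\delta>0$ such that

$$
|w-z|_0\le\delta\ \text{ and }\ h_z(w)\le\delta\quad\Longrightarrow\quad h_y(w)\ge h_y(z)-\varepsilon .
$$

The premise holds for $w=w_k$ with probability tending to one. Hence (4.1) gives $h_y(z)\le\varepsilon$, and so $z\in VI(K,A)$.

If $A$ is of type $(S_+)$, then for small $\delta$ the same premise implies $\|w-z\|\le\varepsilon$. Thus $\|z_k-z\|\le\varepsilon+\delta_k$ for large $k$. $\square$

THEOREM 2. *Let $K$ be bounded. There is a deterministic method, with iterates in $K$, which has the following properties for every bounded pseudomonotone mapping $A:K\to X^*$.*

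(i) *The weak cluster points of $\{x_n\}$ form a weakly connected subset of $VI(K,A)$.*

(ii) *If $VI(K,A)$ is totally disconnected in the weak topology (for instance, countable), then the method converges weakly. If, in addition, $A$ is of type $(S_+)$, then it converges strongly.*

PROOF. Let $\{y_j\}$ be dense in $K$ and put $P_n:=\operatorname{conv}\{y_1,\dots,y_n\}$. Finitely many evaluations and a partition of unity give a continuous mapping $A_n:P_{n+1}\to X^*$ such that

$$
A_nx\in\operatorname{conv}\{Aw:w\in K,\ \|w-x\|\le1/n\}.
$$

For $t=n+s$ with $0\le s\le1$, put

$$
P_t:=(1-s)P_n+sP_{n+1},\qquad A_t:=(1-s)A_n+sA_{n+1}.
$$

Note that $P_n\subset P_t\subset P_{n+1}$. Define

$$
\Sigma_n:=\{(t,x): n\le t\le n+1,\ x\in VI(P_t,A_t)\}.
$$

Let $\pi(t,x,\xi)$ be the unique minimizer of $\langle\xi,y\rangle+\frac12|y-x|_0^2$ over $y\in P_t$. Since $P_t$ depends continuously on $t$, the formula

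$$
G(t,x):=\pi\big(t,x,A_t\pi(t,x,0)\big)
$$

defines a continuous mapping $[1,n+1]\times P_{n+1}\to P_{n+1}$. We have $G(t,x)=x$ exactly when $x\in VI(P_t,A_t)$. Therefore each $\Sigma_n$ is compact. By Proposition 1, $\Sigma_1\cup\dots\cup\Sigma_n$ has a connected subset which reaches from $t=1$ to $t=n+1$.

Write $\Sigma_n$ as a finite union of nonempty compact sets of norm diameter at most $1/n$, which we call the *cells of level $n$*. Form a graph by joining any two cells which meet, and by joining an extra vertex, the root, to all cells of level $1$. Every vertex has finitely many neighbors, and they are known after finitely many evaluations. The connected sets found above show that the component of the root contains cells of every level.

The method is a depth-first search from the root. It moves to an unvisited neighbor if there is one. Otherwise it returns to the vertex from which the current vertex was first entered. The search never ends, because the component is infinite. It traverses each edge at most twice, so it visits each vertex only finitely many times.

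At step $k$ we choose a point $(t_k,x_k)$ in the current cell; at the root we take $(1,y_1)$. Then $t_k\to\infty$ and $\|x_{k+1}-x_k\|\to0$.

The vectors $\xi_k:=A_{t_k}x_k$ are bounded, and $\langle\xi_k,x_k-y_j\rangle\le0$ once $t_k\ge j$. By density, $\limsup_k\langle\xi_k,x_k-y\rangle\le0$ for all $y\in K$. Lemma 2 now shows that every weak cluster point is a solution. In the compact metric space $(K,|\cdot|_0)$, a sequence whose steps tend to zero has a connected cluster set. This proves (i).

Under the assumption of (ii), the cluster set is a single point. The last assertion follows from Lemma 2. $\square$

## 5. Divergence for Continuous Mappings

We now show that Theorem 2(ii) cannot be extended to segments of solutions, and that the modulus in Theorem 1 is indispensable. We begin with fixed point problems on the square $Q:=[0,1]^2$, that is, with $K=Q$ and $A=I-\Phi$. The fixed points will lie on a horizontal line which a method almost surely never queries.

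A *schedule* $\sigma$ is a sequence of positive integers $s_0<m_1<s_1<m_2<\cdots$ which either is infinite or ends with some $s_\ell$. Let $b_k:=0$ for even $k$ and $b_k:=1$ for odd $k$. Using the functions of Subsection 2.3, define

$$
\begin{aligned}
\phi_k(u)&:=4^{-s_k}(u-b_k),\\
\phi(u,v)&:=\phi_0(u)+\sum_{k\ge1}\chi_{m_k}(v)\big(\phi_k(u)-\phi_{k-1}(u)\big),\\
\Phi_{\sigma,\theta}(u,v)&:=\big(u-\phi(u,v),\ v-H(v)\big).
\end{aligned} \tag{5.1}
$$

LEMMA 3. *Each $\Phi_{\sigma,\theta}$ is a continuous self-mapping of $Q$.*

(i) *If $\sigma$ ends with $s_\ell$, then $\Phi_{\sigma,\theta}$ is $C^\infty$ and its only fixed point is $(b_\ell,\theta)$.*

(ii) *If $\sigma$ is infinite, then its fixed point set is $[0,1]\times\{\theta\}$.*

(iii) *If $\omega$ is a modulus with $\omega(5^{-m_{k+1}})\ge2^{-s_k}$ for all $k$, then there is $c$ such that $\|\Phi_{\sigma,\theta}x-\Phi_{\sigma,\theta}y\|\le c\,\omega(\|x-y\|)$ on $Q$.*

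PROOF. The series converges uniformly. By (P2), its partial sums are convex combinations of the numbers $\phi_k(u)$, with weights depending only on $v$. Since $u-\phi_k(u)\in[0,1]$, we get $u-\phi(u,v)\in[0,1]$. By (P1), $v-H(v)$ lies between $v$ and $\theta$. So $\Phi_{\sigma,\theta}$ maps $Q$ continuously into itself.

At a fixed point we have $v=\theta$. There every $\chi_{m_k}$ equals $1$, so $\phi(u,\theta)$ telescopes to $\phi_\ell(u)$ in the finite case and to $0$ in the infinite case. This proves (i) and (ii).

In (iii), inequality (2.2) gives $2^{-s_k}\min\{1,5^{m_{k+1}}t\}\le\omega(t)$. Since $|\phi_{k+1}-\phi_k|\le2\cdot4^{-s_k}$, property (P2) yields

$$
|\phi(u,v)-\phi(u,v')|\le2c_0\sum_k2^{-s_k}\,\omega(|v-v'|)\le2c_0\,\omega(|v-v'|).
$$

Finally, $\phi(\cdot,v)$ and $H$ are $1$-Lipschitz, and $t\le2\omega(t)/\omega(2)$ on $[0,2]$. $\square$

THEOREM 3. *Suppose that a method converges for every $C^\infty$ self-mapping of $Q$ which has exactly one fixed point. Then there is a modulus $\omega_0$ with the following property. For each modulus $\omega$ which is not $O(\omega_0)$, there exist $\Phi:Q\to Q$ and $c>0$ such that*

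(i) *$\|\Phi x-\Phi y\|\le c\,\omega(\|x-y\|)$ for all $x,y\in Q$;*

(ii) *the fixed point set of $\Phi$ is a segment;*

(iii) *the iterates of the method for $\Phi$ diverge almost surely.*

PROOF. Let $\sigma$ be a finite schedule which ends with $s_\ell=s$, and run the method on $\Phi_{\sigma,\theta}$ with random $\theta$. By Lemma 3(i) and Proposition 3, we can choose first $n(\sigma)\ge s$ and then $M(\sigma)>s$ so that the following event $E_\sigma$ has probability at least $1-2^{-s}$:

> the first coordinate of $x_{n(\sigma)}$ is within $1/4$ of $b_\ell$, and the second coordinates of $q_1,\dots,q_{n(\sigma)}$ lie outside $J_{M(\sigma)-1}$.

Only finitely many schedules end with a given $s$. So there is a strictly increasing sequence of integers $M_s$ such that $M_s\ge M(\sigma)$ whenever $\sigma$ ends with $s$. Define the modulus

$$
\omega_0(t):=\sum_{s\ge1}2^{-s}\min\{1,5^{M_s}t\}.
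$$

Let $\omega$ be a modulus which is not $O(\omega_0)$. If $\omega(5^{-M_s})<2^{-s}$, then $\omega\le2\omega_0$ on $[5^{-M_{s+1}},5^{-M_s}]$. Hence there are infinitely many $s$ with $\omega(5^{-M_s})\ge2^{-s}$. Choose $s_0,s_1,\dots$ among them so that

$$
s_{k+1}>m_{k+1}:=M_{s_k}.
$$

This defines an infinite schedule $\sigma$. By Lemma 3, every $\Phi_{\sigma,\theta}$ satisfies (i) and (ii).

Let $\sigma_k$ be the initial part of $\sigma$ which ends with $s_k$. By (P2), the mappings $\Phi_{\sigma,\theta}$ and $\Phi_{\sigma_k,\theta}$ agree wherever $v\notin J_{m_{k+1}-1}$, and $m_{k+1}\ge M(\sigma_k)$. Therefore, on $E_{\sigma_k}$, the two runs with the same seed coincide up to step $n(\sigma_k)$.

By the Borel–Cantelli lemma, almost surely $E_{\sigma_k}$ occurs for all large $k$. In the run for $\Phi_{\sigma,\theta}$, the first coordinate of $x_n$ is then at most $1/4$ infinitely often and at least $3/4$ infinitely often. Fubini's theorem provides a value of $\theta$ for which this holds for almost every seed. $\square$

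THEOREM 4. *Let $\dim K\ge2$, let $|\cdot|$ be admissible for $K$, and let $\mathcal M$ be a nonempty family of moduli. Let $\mathcal A$ be the class of all $A\in\bigcup_{\omega\in\mathcal M}\mathcal D_\omega(K)$ with $VI(K,A)\ne\emptyset$. The following statements are equivalent:*

(i) *some deterministic method converges strongly for every $A\in\mathcal A$;*

(ii) *some method, possibly randomized, converges weakly for every $A\in\mathcal A$;*

(iii) *there is a modulus $\omega_0$ such that $\omega=O(\omega_0)$ for every $\omega\in\mathcal M$.*

PROOF. If (iii) holds, then $\mathcal A\subset\mathcal D_{\omega_0}(K)$ and Theorem 1 gives (i). Clearly (i) implies (ii).

Assume (ii). After a translation, $K$ contains a parallelogram $[0,1]e_1+[0,1]e_2$ with $e_1,e_2$ linearly independent. By the Hahn–Banach theorem, there is a $|\cdot|$-continuous linear operator $T:X\to\mathbb R^2$ which maps $e_1,e_2$ to the standard basis. Let $\Pi$ be the metric projection onto $Q$. For a continuous mapping $\Phi:Q\to Q$, put

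$$
A_\Phi x:=T^*\big(Tx-\Phi(\Pi Tx)\big),\quad x\in K. \tag{5.2}
$$

For each $x\in K$ there is $y\in K$ with $Ty=\Phi(\Pi Tx)$, and then

$$
\langle A_\Phi x,y-x\rangle=-\|Tx-\Phi(\Pi Tx)\|^2 .
$$

Hence $VI(K,A_\Phi)$ consists of those $x\in K$ for which $Tx$ is a fixed point of $\Phi$. In particular, it is nonempty.

If $\|\Phi a-\Phi b\|\le c\,\omega(\|a-b\|)$ on $Q$, then

$$
\langle A_\Phi x-A_\Phi y,x-y\rangle\ge-c\,\|T(x-y)\|\,\omega(\|T(x-y)\|),
$$

so $A_\Phi\in\mathcal D_\omega(K)$ by (2.2). When $\Phi$ is $C^\infty$, this applies to every modulus $\omega$.

One evaluation of $\Phi$ gives one evaluation of $A_\Phi$. So the method in (ii) induces a method on $Q$, with iterates $Tx_n$, which converges whenever $A_\Phi\in\mathcal A$. Let $\omega_0$ be the modulus which Theorem 3 assigns to this method. Then every $\omega\in\mathcal M$ must be $O(\omega_0)$. $\square$

COROLLARY 1. *Let $K$ be bounded. A method which converges weakly for all bounded pseudomonotone mappings $A:K\to X^*$ exists if and only if $\dim K\le1$.*

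PROOF. The mappings (5.2) are completely continuous. So if $\dim K\ge2$, such a method would induce one which converges for all continuous self-mappings of $Q$. This contradicts Theorem 3 with $\omega=\sqrt{\omega_0}$.

Let $K$ be a segment $[a,b]$, and put $\alpha(x):=\langle Ax,b-a\rangle$. If neither endpoint is a solution, then bisection gives points $a_n,b_n$ with a common limit $x$ and $\alpha(a_n)<0\le\alpha(b_n)$. Since $A$ is bounded, both sequences satisfy (2.1). Therefore

$$
\langle Ax,x-a\rangle\le\liminf_n\langle Aa_n,a_n-a\rangle\le0,
$$

and likewise $\langle Ax,x-b\rangle\le0$. Thus $x\in VI(K,A)$. $\square$

PROBLEM 1. *Is there a randomized method which, for each continuous self-mapping of $Q$, converges to a fixed point with positive probability?*

## 6. Divergence for Smooth Mappings

In this section $K$ is bounded and not compact. Let $\mathcal S$ consist of the restrictions to $K$ of those completely continuous $C^\infty$ mappings $X\to X^*$ whose derivatives of every order are bounded on bounded sets. All these mappings are Lipschitz on $K$ and pseudomonotone.

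The mappings of Section 5 lose smoothness because they switch across very thin strips. Here a tiny force inside the strip moves a coordinate which the method has hardly explored, and that coordinate performs the switch.

We first introduce coordinates. The set $K$ contains a weakly convergent sequence with no strongly convergent subsequence. After a translation, Proposition 2 lets us assume that $K$ contains $0$ and the vectors $4w_m$, $m\ge0$, where $\{w_m\}$ is a basic sequence bounded away from zero. Thus

$$
\sum_mt_mw_m\in K\quad\text{whenever } t_m\ge0\text{ and }\sum_mt_m\le4. \tag{6.1}
$$

Extend the biorthogonal functionals to a bounded sequence $\{w_m^*\}$ in $X^*$. Any weak subsequential limit of $\{w_m^*\}$ annihilates all the $w_m$. Passing to a subsequence and subtracting its limit, we may assume that $w_m^*\rightharpoonup0$. We write

$$
x^{(m)}:=\langle w_m^*,x\rangle,\qquad v:=x^{(0)},\qquad u:=x^{(1)}.
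$$

Let $W$ be the closed span of $\{w_m\}$, let $\{\psi_l\}_{l\ge1}$ be dense in the unit ball of $W^\perp$, and put $Rx:=\sum_l2^{-l}\langle\psi_l,x\rangle\psi_l$. Then $Rx\in W^\perp$ and $\langle Rx,x\rangle\ge0$, with equality exactly when $x\in W$.

A *schedule* $\sigma$ of length $\ell\in\{1,2,\dots,\infty\}$ now consists of integers $1\le m_1<m_2<\cdots$ and $2\le p_1<p_2<\cdots$, with $\ell$ terms each. Fix a $C^\infty$ function $g:\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Put $g_k(x):=g(2^kx^{(p_k)})$ for $1\le k\le\ell$, and put $g_{\ell+1}:=1$ if $\ell$ is finite. Define

$$
\mu_k:=g_{k+1}\prod_{j=1}^k(1-g_j)\quad(0\le k\le\ell),\qquad
\tau_k:=\chi_{m_k}(v)\,(2^{-k}+\mu_k)\quad(1\le k\le\ell).
$$

By telescoping, $\sum_k\mu_k\le1$. Hence $\sum_k\tau_k\le2$.

For a smooth function on $X$, let $\|\cdot\|_{[k]}$ be the supremum over $B(0,k+2)$ of the norms of its derivatives of orders $0,\dots,k+1$. Since $\{w_m^*\}$ is bounded, we can fix numbers $a_k>0$ such that

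$$
\|a_k\mu_k\,(u-b_k)\|_{[k]}\le2^{-k}
$$

for every schedule, where $b_k$ is as in Section 5. We also take $a_k\le 1$. For the same reason, $\|\tau_k\|_{[k]}\le c(k,m_k)$, with a constant that depends only on $k$ and $m_k$. We use only schedules which satisfy

$$
2^{-p_k}c(k,m_k)\le2^{-k}\quad\text{for all }k. \tag{6.2}
$$

Our mappings are

$$
A_{\sigma,\theta}x:=Rx+H(v)w_0^*+\phi(x)w_1^*+\sum_{m\ge2}2^{-m}x^{(m)}w_m^*-\sum_{k=1}^{\ell}2^{-p_k}\tau_k(x)w_{p_k}^* , \tag{6.3}
$$

in two variants:

$$
\text{(a)}\quad\phi(x):=u,\qquad\qquad\text{(b)}\quad\phi(x):=\sum_{k=0}^{\ell}a_k\mu_k(x)(u-b_k).
$$

LEMMA 4. *In both variants $A_{\sigma,\theta}\in\mathcal S$. Put $z:=\theta w_0+\sum_{k=1}^\ell2^{-k}w_{p_k}$.*

(i) *If $\ell<\infty$, then the unique solution is $z+w_{p_\ell}$ in variant (a) and $z+w_{p_\ell}+b_\ell w_1$ in variant (b).*

(ii) *If $\ell=\infty$, then the solution set is $\{z\}$ in variant (a) and the segment $K\cap(z+\mathbb Rw_1)$ in variant (b).*

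PROOF. Each term in the series defining (6.3) is a fixed vector multiplied by a smooth function of finitely many functionals. By (6.2) and the choice of $a_k$, the series converge uniformly on bounded sets together with all their derivatives. Hence $A_{\sigma,\theta}\in\mathcal S$.

Let $x\in K$. In both variants we can write $\phi(x)=\lambda(u-\beta)$ with $\lambda\ge0$ and $\beta\in[0,1]$ depending on $x$. By (6.1), the point

$$
y:=\theta w_0+\beta w_1+\sum_k\tau_k(x)w_{p_k}
$$

belongs to $K$, and

$$
\langle A_{\sigma,\theta}x,x-y\rangle=\langle Rx,x\rangle+H(v)(v-\theta)+\lambda(u-\beta)^2+\sum_{m\ge2}2^{-m}\big(x^{(m)}-y^{(m)}\big)^2 .
$$

All the terms on the right are nonnegative. If $x$ is a solution, they all vanish. This means that

$$
x\in W,\qquad v=\theta,\qquad \phi(x)=0,\qquad x^{(p_k)}=\tau_k(x)\ \text{ for all }k,
$$

and $x^{(m)}=0$ for the remaining $m\ge2$.

Since $\chi_{m_k}(\theta)=1$, we get $x^{(p_k)}=2^{-k}+\mu_k(x)\ge2^{-k}$. So $g_k(x)=0$ for $1\le k\le\ell$. Therefore $\mu_k(x)=0$ for $k<\ell$, and $\mu_\ell(x)=1$ if $\ell$ is finite. As $\{w_m\}$ is a basis of $W$, the point $x$ is one of those listed.

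Conversely, the listed points lie in $K$, by (6.1) or by definition, and are zeroes of $A_{\sigma,\theta}$. $\square$

THEOREM 5. *Let $K$ be bounded and not compact. Suppose that a method converges weakly for every $A\in\mathcal S$ for which (1.1) has exactly one solution. Then:*

(a) *there is $A\in\mathcal S$ with exactly one solution for which, almost surely, the iterates do not converge strongly;*

(b) *there is $A\in\mathcal S$ whose solution set is a segment and for which, almost surely, the iterates do not converge weakly.*

PROOF. For each part we use the corresponding variant of (6.3). We build schedules $\sigma_\ell$ of length $\ell$, each extending the previous one. Start with any $\sigma_1$ which satisfies (6.2), and put $n_0:=0$.

Given $\sigma_\ell$, run the method on $A_{\sigma_\ell,\theta}$ with random $\theta$. We make three successive choices, so that each of the following events has probability at least $1-2^{-\ell}$.

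1. By Lemma 4(i), choose $n_\ell>n_{\ell-1}$ so that
$$
x_{n_\ell}^{(p_\ell)}>1\ \text{ in variant (a)},\qquad \big|x_{n_\ell}^{(1)}-b_\ell\big|\le\tfrac14\ \text{ in variant (b)}. \tag{6.4}
$$
2. By Proposition 3, choose $m_{\ell+1}>m_\ell$ so that $q_j^{(0)}\notin J_{m_{\ell+1}-1}$ for all $j\le n_\ell$.
3. Since $w_m^*\rightharpoonup0$, choose $p_{\ell+1}>p_\ell$, satisfying (6.2), so that $q_j^{(p_{\ell+1})}<2^{-\ell-2}$ for all $j\le n_\ell$.

This defines $\sigma_{\ell+1}$. Let $E_\ell$ be the intersection of the three events. On $E_\ell$ we have $\chi_{m_{\ell+1}}(v)=0$ and $g_{\ell+1}=1$ at each of the first $n_\ell$ queries. Hence $\tau_{\ell+1}$ and $\mu_{\ell+1}$ vanish there, while $\mu_0,\dots,\mu_\ell$ keep their former values. So, on $E_\ell$, the runs for $\sigma_\ell$ and $\sigma_{\ell+1}$ coincide up to step $n_\ell$.

Let $\sigma$ be the resulting infinite schedule. By (6.2) and the choice of $a_k$, we have $A_{\sigma_\ell,\theta}\to A_{\sigma,\theta}$ pointwise. Consequently, on $\bigcap_{k\ge\ell}E_k$, the run for $\sigma$ also coincides with the run for $\sigma_\ell$ up to step $n_\ell$.

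By the Borel–Cantelli lemma, the iterates for $A_{\sigma,\theta}$ almost surely satisfy (6.4) for all large $\ell$. By Fubini's theorem, we can fix $\theta$ so that this holds for almost every seed.

In variant (b), it follows that $\{x_n^{(1)}\}$ diverges. In variant (a), the sequence $\{x_n\}$ cannot converge strongly, because the functionals $w_{p_\ell}^*$ tend to zero uniformly on compact sets. The solution sets are given by Lemma 4(ii). $\square$

REMARK 1. Methods which satisfy the hypothesis of Theorem 5 exist, by Theorem 2. Thus, for uniquely solvable problems with bounded pseudomonotone mappings on a bounded set $K$, weak convergence is always attainable. Strong convergence is attainable for all of them exactly when $K$ is compact.

## 7. Particular Cases

**7.1. Euclidean Spaces.** For Brouwer's theorem our results take the following form.

COROLLARY 2. *Let $K\subset\mathbb R^d$ be compact and convex with $\dim K\ge2$. No method converges to a fixed point of every continuous self-mapping of $K$. On the other hand, one deterministic method does so for all Hölder continuous self-mappings, without knowing the exponent or the constant.*

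PROOF. In the notation of (5.2), let $\iota(u,v):=ue_1+ve_2$. The fixed points of $\iota\circ\Phi\circ\Pi\circ T:K\to K$ are the images under $\iota$ of those of $\Phi$. So the first assertion follows from Theorem 3 with $\omega=\sqrt{\omega_0}$.

For the second assertion, apply Theorem 1 to $A=I-\Phi$. Use the Euclidean norm and a modulus which equals $1/\log(1/t)$ near $0$. $\square$

**7.2. Hilbert Spaces.** Let $K$ be a closed ball of positive radius in an infinite-dimensional separable Hilbert space. If $\Phi:K\to K$ is nonexpansive, then $I-\Phi$ is monotone, and strongly convergent methods are well known (see [1, 6]). If $\Phi$ is continuous with relatively compact range, then it has a fixed point by Schauder's theorem. Even for such mappings, the Lipschitz constant $1$ is the exact threshold.

COROLLARY 3. *Let $\varepsilon>0$. No method converges weakly to a fixed point of every $(1+\varepsilon)$-Lipschitz self-mapping of $K$ with relatively compact range.*

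PROOF. Suppose that such a method exists. We may assume that $K=B(0,2)$. Let $\{w_m\}_{m\ge0}$ be an orthonormal basis and put $w_m^*:=w_m$. With these coordinates, define $\phi$ as in variant (b) of Section 6.

For a schedule $\sigma$, let $Q_\sigma\subset K$ be the compact box given by $u,v\in[0,1]$ and $x^{(p_k)}\in[0,2^{-k}]$, with all other coordinates equal to zero. Put $\eta_k:=2^{-k}5^{-m_k}$ and

$$
Fx:=H(v)w_0+\phi(x)w_1+\sum_k\eta_k\big(1-2\chi_{m_k}(v)\big)w_{p_k}.
$$

The Lipschitz constant of $F$ on $K$ is bounded independently of $\sigma$ and $\theta$. So we can fix $\lambda>0$ such that all the mappings

$$
\Phi_{\sigma,\theta}:=P_{Q_\sigma}(I-\lambda F)
$$

are $(1+\varepsilon)$-Lipschitz on $K$, where $P_{Q_\sigma}$ is the metric projection.

The fixed point set of $\Phi_{\sigma,\theta}$ is $VI(Q_\sigma,F)$. At a fixed point we have $v=\theta$ by (P1). The $p_k$-th coordinate of $Fx$ is then negative, so $x^{(p_k)}=2^{-k}$ for all $k$. If the length $\ell$ is finite, this gives $\phi(x)=a_\ell(u-b_\ell)$ and hence $u=b_\ell$.

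Now repeat the proof of Theorem 5(b). In the third choice, require also that $q_j^{(p_{\ell+1})}<\lambda\eta_{\ell+1}$ for $j\le n_\ell$. On $E_\ell$, the $p_{\ell+1}$-th coordinate of $\Phi_{\sigma_{\ell+1},\theta}\,q_j$ is then zero. Thus $\Phi_{\sigma_{\ell+1},\theta}\,q_j=\Phi_{\sigma_\ell,\theta}\,q_j$ for $j\le n_\ell$.

Since $\Phi_{\sigma_\ell,\theta}\to\Phi_{\sigma,\theta}$ pointwise, the rest of that proof applies unchanged. It gives a mapping for which $\{x_n^{(1)}\}$ diverges almost surely, a contradiction. $\square$
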